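# Which Black Box to Open: Exact FIFO Tracking Accuracy and Sharp Conditions for Instrumenting Infinite-Server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice of queues to instrument for transaction tracking is studied in the model of Anandkumar, He, Bisdikian and Agrawal. Each component is a $GI/GI/\infty$ queue with continuous inter-arrival law and finite busy periods, and non-instrumented queues match their timestamps first-in first-out (FIFO). The main theorem of that work asserts that ranking queues by load is optimal when arrivals, services and service spreads are stochastically ordered. We show that this assertion is false, even for Poisson arrivals, and we replace it by three results.

First, we obtain an exact formula for the tracking accuracy. Its truncation at an even order $N$ gives an allocation within a factor $(1+3/(N+1)!)^2$ of optimal, at every load and with no ordering assumption. Second, we find the sharp inequality between accuracies that the original hypotheses do imply. Third, we find the weakest conditions that order the accuracies, among conditions on the difference of the service quantile functions that are invariant under scaling. For general renewal arrivals the condition is the stochastic order together with the dispersive order. For Poisson arrivals it is a strictly weaker integral order, which allows the service distributions to cross.

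*Keywords:* Transaction monitoring, Infinite-server queues, Overtaking, Stochastic comparison

## 1. Introduction

A transaction in a distributed system leaves an arrival record and a departure record at each component it visits. If the component attaches identifiers to these records, pairing them is immediate. Otherwise the pairing has to be guessed from the timestamps, and parallel processing can make the guess wrong. Adding identifiers is costly, so an operator wants to add them where guessing works worst.

Anandkumar, He, Bisdikian and Agrawal [1] turned this into an allocation problem over a set of queues. They measure the accuracy of queue $Q_k$ by the probability $P(k)$ that a whole busy period is matched correctly. Regarding this probability as intractable, they propose to rank the queues by the load factor $\rho_k$, or by the probability of a one-transaction busy period.

Let $X$ be an inter-arrival time, $T$ a service time, and $V$ the difference of two independent service times. Their main result [1, Theorem 1] states that under FIFO matching the hypotheses

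$$X_k\le_{st}X_m,\qquad T_k\ge_{st}T_m,\qquad |V_k|\ge_{st}|V_m| \tag{H}$$

imply $\rho_k\ge\rho_m$ and $P(k)\le P(m)$.

Three questions arise. Can one allocate provably well when the queues are not ordered at all? What does (H) really imply? How weak can a correct ordering condition be?

### 1.1. Technical Approach and Contributions

**Model:** All results concern FIFO matching in $GI/GI/\infty$ queues with finite means, continuous inter-arrival law and finite busy periods.

**Exact accuracy:** The error probability $1-P$ is a ratio of two alternating series whose $n$th terms are at most $1/n!$, whatever the load (Theorem 1).

**Allocation without ordering conditions:** Truncating the series at an even order $N$ gives an allocation within a factor $(1+3/(N+1)!)^2$ of optimal (Theorem 2). For $N=6$ the factor is below $1.0012$. The guarantee also holds for unequal instrumentation costs, a case left open in [1].

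**The content of (H):** The implication in [1, Theorem 1] fails. Under (H) one can have $P(k)=1/2$ with $P(m)$ arbitrarily small. The correct conclusion is $P(k)\le 1/(2-P(m))$, and this bound is sharp along its whole range (Theorem 3).

**Optimality conditions:** For renewal arrivals, the accuracies are ordered once the spread condition in (H) is strengthened to the dispersive order (Theorem 4). For Poisson arrivals much less is needed. With arrival rates $\lambda_k,\lambda_m$ and service quantile functions $q_k,q_m$, it is enough that

$$\int_0^a(1-2a+2p)\,[\lambda_kq_k(p)-\lambda_mq_m(p)]\,dp\ge0\qquad\text{for all }a\in[0,1]$$

(Theorem 5). Each of these two conditions is the weakest possible among scale-invariant conditions on the difference of quantile functions. For Poisson arrivals and Weibull services, the integral condition holds if and only if the accuracies are ordered at every traffic level (Corollary 1).

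**Non-goals:** We do not treat random matching or processor sharing.

### 1.2. Related Work

The closest work is [1], together with its short version [2]. Timestamp matching was analyzed in [3]. By the result of [3] quoted in [1, Section 3.1], FIFO is the maximum-likelihood rule for log-concave service densities, so our results cover that rule for such densities. We know of no later correction or strengthening of [1, Theorem 1].

Overtaking [4] and busy periods of infinite-server queues [5] are classical subjects. A Riccati equation appears in the $M/G/\infty$ literature [6], where it is used to construct service laws with simple busy-period distributions. Ours describes a different quantity.

The inversion behind Theorem 1 is a relative of the reciprocity between runs and their complements, due to Fröberg [7] and to Carlitz, Scoville and Vaughan [8]. Probabilistic versions appear in [9, 10]. Our problem adds a stopping rule, and the allocation guarantee needs bounds on the relative error.

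The stochastic and dispersive orders and their quantile couplings are standard [11]. The order in Theorem 5 is similar in spirit to Jewitt's location-independent risk order [12] and to the generalized total-time-on-test orders of Li and Shaked [13]. We have not found its kernel in that literature.

*Organization:* Section 2 fixes the model. Section 3 computes the accuracy, and Section 4 applies it to allocation. Section 5 introduces the orders. Sections 6 and 7 compare queues with renewal and Poisson arrivals. Section 8 gives numerical examples, and Section 9 concludes. The longer proofs are in the appendices.

## 2. System Model and Formulation

### 2.1. System Model

Each queue in a finite set $\mathcal Q$ has infinitely many servers. Transaction $i$ has service time $T(i)\ge0$, and transaction $i+1$ arrives $X(i)>0$ time units after transaction $i$. The two sequences are independent, and each is i.i.d. with finite positive mean.

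The cdf $G$ of $X$ is continuous and vanishes on $(-\infty,0]$. The cdf $F$ of $T$ may have atoms, and $q$ denotes its left-continuous quantile function on $(0,1)$. We write

$$\lambda=1/\mathbb E[X],\qquad \rho=\lambda\,\mathbb E[T],\qquad V=T(1)-T(2),\qquad u=\mathbb P[X>T].$$

Thus $u$ is the probability that a busy period has one transaction. We assume $u>0$, since otherwise a busy period never ends.

The accuracy $P$ is the probability that all transactions of a busy period depart in their order of arrival. The error probability is $\varepsilon=1-P$. An index $k$ refers to queue $Q_k$. When the arrival law is fixed, we also write $P(q)$.

### 2.2. Problem Formulation

If the set $Z\subseteq\mathcal Q$ is instrumented, the objective of [1] and the remaining error are

$$\mathrm{Obj}(Z)=\sum_{k}P(k)+\sum_{k\in Z}\varepsilon(k),\qquad \mathrm{Err}(Z)=\sum_{k\notin Z}\varepsilon(k)=|\mathcal Q|-\mathrm{Obj}(Z).$$

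Let $Z_*$ maximize $\mathrm{Obj}$ over a nonempty family $\mathcal Z$ of feasible sets. In [1] the family is given by a budget $|Z|\le E$. The *load-factor heuristic* then selects the $E$ queues with largest $\rho$, and the *unit-batch heuristic* selects the $E$ queues with smallest $u$.

## 3. Timestamp-based Tracking

### 3.1. Renewal Arrivals

Say that *overtaking occurs at $i$* if $T(i)>X(i)+T(i+1)$. Let $\sigma=\min\{i:T(i)<X(i)\}$, which is almost surely finite. Ties in these inequalities have probability zero.

**Lemma 1 (Criterion for a Correct Match).** *Almost surely, FIFO matching is correct if and only if no overtaking occurs at any $i<\sigma$. For a fixed arrival law, $P$ is continuous under convergence in distribution of the service time, provided the limit has $u>0$.*

*Proof:* Transactions $1,\dots,\sigma$ belong to the first busy period, so overtaking at some $i<\sigma$ causes an error. If there is none, they depart in order, and the last of them leaves before the next arrival.

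For continuity, put $T^{(n)}(i)=q^{(n)}(U(i))$ with i.i.d. uniform $U(i)$, so that $T^{(n)}(i)\to T(i)$ almost surely. The limiting outcome is decided by finitely many strict inequalities, and these persist for large $n$. $\square$

Put $c_0=c_1=d_0=1$ and, for $n\ge1$,

$$c_n=\mathbb E\prod_{i=1}^{n-1}G\big(T(i)-T(i+1)\big),\qquad d_n=\mathbb E\Big[G\big(T(n)\big)\prod_{i=1}^{n-1}G\big(T(i)-T(i+1)\big)\Big].$$

Here $c_n$ is the probability that $n$ consecutive transactions depart in reverse order. The event behind $d_n$ also requires the last of them to be present at the next arrival. Define

$$C_N=\sum_{n=0}^N(-1)^nc_n,\qquad D_N=\sum_{n=0}^N(-1)^nd_n,\qquad R=\frac{c_2}{u}=\frac{\mathbb P[V>X]}{\mathbb P[X>T]}.$$

**Theorem 1 (Exact Accuracy).** *For every queue as in Section 2.1, the following hold.*

*(a) We have $c_n,d_n\le1/n!$, $D_\infty\ge u$, and $\varepsilon=C_\infty/D_\infty$.*

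*(b) For even $N\ge2$, let $\varepsilon_N=C_N/D_N$ and $\eta_N=3/(N+1)!$. Then*

$$\frac{\varepsilon}{1+\eta_N}\le\varepsilon_N\le(1+\eta_N)\,\varepsilon.$$

*(c) We have $\dfrac{R}{1+R}\le\varepsilon\le R$.*

*Proof:* See Appendix A. $\square$

The expansion used in [1] runs over busy-period sizes, which can be very large. In Theorem 1, the number of terms needed for a given relative error does not depend on the queue. Each further term costs one application of a one-dimensional integral operator; see (A.2).

### 3.2. Poisson Arrivals

For Poisson arrivals we rescale time so that the rate is one, which replaces $T$ by $\lambda T$. Throughout, $\psi(x)=x(1-x)$.

**Lemma 2 (Riccati Equation).** *For unit-rate Poisson arrivals there is a function $r$ on $[0,\infty)$, with $0\le r\le1-F$, such that $y=F+r$ is locally absolutely continuous and*

$$y'=\psi(r)\ \text{ a.e.},\qquad y(0)=P.$$

*Proof:* See Appendix B. $\square$

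Where $F$ is constant, $r$ solves the logistic equation. Moving backward in time across such an interval of length $g$ maps the value of $r$ by

$$\phi_g(x)=\frac{xe^{-g}}{1-x+xe^{-g}}. \tag{1}$$

## 4. Resource Allocation without Ordering Conditions

Given an index $I(k)\ge0$, the *$I$-rule* selects a set $Z\in\mathcal Z$ maximizing $\sum_{k\in Z}I(k)$. Under the budget $|Z|\le E$, this amounts to sorting the queues.

**Theorem 2 (Guarantee for Arbitrary Queues).** *Let the queues be as in Section 2.1, and let $\mathcal Z$ be any feasible family. For even $N\ge2$, the set $Z$ chosen by the $\varepsilon_N$-rule satisfies*

$$\mathrm{Err}(Z)\le(1+\eta_N)^2\,\mathrm{Err}(Z_*),\qquad \mathrm{Obj}(Z)\ge(1+\eta_N)^{-2}\,\mathrm{Obj}(Z_*).$$

*For each fixed set of queues, the rule is exactly optimal for all large even $N$. The $\min(1,R)$-rule satisfies the same inequalities with $2$ in place of $(1+\eta_N)^2$.*

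*Proof:* Suppose that $\alpha\varepsilon(k)\le I(k)\le\beta\varepsilon(k)$ for all $k$. The $I$-rule gives

$$\alpha\,\mathrm{Err}(Z)\le\sum_{k\notin Z}I(k)\le\sum_{k\notin Z_*}I(k)\le\beta\,\mathrm{Err}(Z_*).$$

In the same way, $\beta\sum_{k\in Z}\varepsilon(k)\ge\alpha\sum_{k\in Z_*}\varepsilon(k)$, so $\mathrm{Obj}(Z)\ge(\alpha/\beta)\,\mathrm{Obj}(Z_*)$.

For $\varepsilon_N$, apply Theorem 1(b). For $\min(1,R)$, Theorem 1(c) gives $\varepsilon\le\min(1,R)\le 2R/(1+R)\le2\varepsilon$. Exact optimality follows because $\mathcal Z$ is finite and $\eta_N\to0$. $\square$

These rules use the same input as the unit-batch heuristic, namely the arrival and service laws. The rest of the paper asks when the simpler heuristics of [1] are already optimal.

## 5. Preliminaries: Stochastic Comparison

Let $S_1,S_2$ be nonnegative variables with finite means and quantile functions $q_1,q_2$, and let $\Delta=q_1-q_2$. The stochastic order $S_1\ge_{st}S_2$ means that $\Delta\ge0$. The dispersive order $S_1\ge_{disp}S_2$ means that $\Delta$ is nondecreasing.

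For a nonnegative variable with cdf $F$ and quantile function $q$, and for $a\in[0,1]$, put

$$\Psi_q(a)=\int_0^\infty\psi\big((a-F(t))^+\big)\,dt=\int_0^a(1-2a+2p)\,q(p)\,dp. \tag{2}$$

The two integrals agree by Fubini's theorem, because $F(t)<p$ is equivalent to $t<q(p)$. The first shows that $\Psi_q\ge0$ and that $\Psi_q(1)=\int F(1-F)\,dt$ is half the mean absolute difference of two independent copies. The second shows that $\Psi_q(a)$ is linear in $q$ and continuous in $a$.

**Definition (Tracking Order).** We write $S_1\ge_{tr}S_2$ if $\Psi_{q_1}(a)\ge\Psi_{q_2}(a)$ for all $a\in[0,1]$.

We use the notation

$$\Gamma(a)=\Psi_{q_1}(a)-\Psi_{q_2}(a),\qquad \Lambda(a)=2\int_0^a(a-p)\,\Delta(p)\,dp.$$

**Lemma 3 (Properties of the Tracking Order).**

*(a) If $S_1\ge_{st}S_2$ and $S_1\ge_{disp}S_2$, then $S_1\ge_{tr}S_2$.*

*(b) If $S_1\ge_{tr}S_2$, then $\Lambda\ge0$, $\mathbb E[S_1]\ge\mathbb E[S_2]$ and $\mathbb E[e^{-S_1}]\le\mathbb E[e^{-S_2}]$. The last two inequalities are strict unless the laws coincide.*

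*(c) Suppose that $\Delta(0+)\ge0$ and that, for some $p_0\in(0,1)$, $\Delta$ is nondecreasing on $(0,p_0]$ and nonincreasing on $[p_0,1)$. Then $S_1\ge_{tr}S_2$ if and only if $\Gamma(1)\ge0$.*

*Proof:* See Appendix C. $\square$

To state our converses, call a nonnegative, nondecreasing, left-continuous function $s$ on $(0,1)$ with finitely many values an *overhead*. Replacing $q$ by $q+s$ delays each transaction by an amount that depends on its percentile. A common overhead leaves $\Delta$ unchanged, so it preserves every condition that depends only on $\Delta$. The stochastic, dispersive, convex and tracking orders are all of this kind. They are also *scale-invariant*, meaning that they are preserved when $\Delta$ is multiplied by a positive constant.

## 6. Optimality in $GI/GI/\infty$ Queues

### 6.1. Comparison under Ordered Spreads

The argument for [1, Theorem 1] assumes that the vectors of successive spreads minus inter-arrival times have the same copula in both queues. That copula depends on the underlying laws. The next theorem gives what can be concluded.

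**Theorem 3 (Sharp Consequence of Ordered Spreads).**

*(a) Under (H),*

$$P(k)\le\frac1{2-P(m)}. \tag{3}$$

*If every pair of queues satisfies (H) in one direction or the other, the load-factor heuristic with budget $E$ has $\mathrm{Err}(Z)\le2\,\mathrm{Err}(Z_*)$ and $\mathrm{Obj}(Z)\ge\frac23\,\mathrm{Obj}(Z_*)$.*

*(b) For every $p\in[0,1]$, pairs satisfying (H) can have $(P(m),P(k))$ arbitrarily close to $(p,\,1/(2-p))$. The constants $2$ and $2/3$ cannot be improved.*

*(c) There is a pair with the same Poisson arrival rate that satisfies (H) and has $P(k)>P(m)$.*

*The service laws in (b) and (c) can be chosen to have smooth densities.*

*Proof:* See Appendix D. $\square$

### 6.2. Optimality under the Dispersive Order

**Theorem 4 (Optimality for Renewal Arrivals).**

*(a) If $X_k\le_{st}X_m$, $T_k\ge_{st}T_m$ and $T_k\ge_{disp}T_m$, then $\rho_k\ge\rho_m$, $u_k\le u_m$ and $P(k)\le P(m)$.*

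*(b) If either of the two service conditions fails, there are a common inter-arrival law and an overhead $s$ for which $P(q_k+s)>P(q_m+s)$.*

*Proof:* See Appendix E. $\square$

Part (a) is a standard coupling argument, and its hypotheses are stronger than (H). Part (b) shows that they cannot be relaxed in the following sense. Any condition on $q_k-q_m$ that guarantees $P(k)\le P(m)$ for every common renewal input must imply both service orders.

## 7. Optimality in $M/GI/\infty$ Queues

### 7.1. Optimality under the Tracking Order

With Poisson arrivals, neither of those two orders is needed. Write $\tilde q_k=\lambda_kq_k$ for the quantile function of $\lambda_kT_k$.

**Theorem 5 (Optimality for Poisson Arrivals).** *Suppose that all queues have Poisson arrivals.*

*(a) We have*

$$\lambda_kT_k\ge_{tr}\lambda_mT_m\quad\Longrightarrow\quad\rho_k\ge\rho_m,\quad u_k\le u_m,\quad P(k)\le P(m).$$

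*If every pair of queues is comparable in this order, the load-factor and unit-batch heuristics are optimal for every budget $E$.*

*(b) If $\lambda_kT_k\ge_{tr}\lambda_mT_m$ fails, there are $\theta>0$ and an overhead $s$ such that $P(\theta\tilde q_k+s)>P(\theta\tilde q_m+s)$ under unit-rate Poisson arrivals.*

*Proof:* See Appendix F. $\square$

Consequently, every scale-invariant condition on $\tilde q_k-\tilde q_m$ that guarantees $P(k)\le P(m)$ is a special case of the tracking order.

### 7.2. Special Case: Weibull Services

The simulations in [1] use Weibull services, $F(t)=1-e^{-(t/c)^w}$. Two such laws with different shapes $w$ have crossing cdfs, so they never satisfy (H). For this family the tracking order is necessary even without overheads. Let $P_\theta(k)$ be the accuracy when the arrival rate is $\theta\lambda_k$.

**Corollary 1 (Weibull Services).** *For two queues with Poisson arrivals and Weibull services, the following are equivalent:*

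1. *$P_\theta(k)\le P_\theta(m)$ for every $\theta>0$;*
2. *$\lambda_kT_k\ge_{tr}\lambda_mT_m$;*
3. *$w_k\ge w_m$ and $\rho_k(1-2^{-1/w_k})\ge\rho_m(1-2^{-1/w_m})$.*

*Proof:* See Appendix G. $\square$

## 8. Numerical Examples

Consider an $M/M/\infty$ queue with service rate $\mu$. The gaps in a sorted sample of $n$ service times, starting from zero, are independent exponentials with rates $n\mu,\dots,\mu$. Hence, for $n\ge1$,

$$n!\,c_n=\prod_{j=1}^{n-1}\frac{\rho}{\rho+j},\qquad n!\,d_n=\prod_{j=1}^{n}\frac{\rho}{\rho+j}.$$

Theorem 1 and the power series of the Bessel functions $J_\nu$ give

$$\varepsilon=\frac{J_{\rho-1}(2\sqrt\rho)}{\sqrt\rho\,J_\rho(2\sqrt\rho)}.$$

At $\rho=1$ the estimates of the error probability are as follows.

| Unit batch, $1-u$ | $\varepsilon_2=3/7$ | $\varepsilon_4=645/1661$ | Exact |
|---|---|---|---|
| 0.5000 | 0.4286 | 0.3883 | 0.3882 |

Now multiply this service time by an independent mean-one factor that is close to zero with probability $0.9$. The service time increases in the convex order, yet the accuracy rises from about $0.61$ to at least $u$, which is about $0.9$ or more. So the convex-order comparison in [1, Theorem 4] also fails.

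Finally, take Poisson arrivals and Weibull shapes $w_k=2$ and $w_m=1$. By Corollary 1, $Q_k$ is the less accurate queue at every traffic level exactly when $\rho_k\ge(1+1/\sqrt2)\,\rho_m$.

## 9. Conclusion

Under FIFO matching, the accuracy of a $GI/GI/\infty$ queue has a factorially convergent representation, so near-optimal instrumentation requires no ordering of the queues. Under the hypotheses of [1, Theorem 1], ranking by load is optimal only up to a sharp factor of two in the remaining error. Exact optimality holds under the stochastic and dispersive orders for renewal arrivals, and under the weaker tracking order for Poisson arrivals. Comparable results for random matching, general maximum-likelihood matching and processor sharing are left open.

## Appendix A. Proof of Theorem 1

**Decay of the coefficients.** The product defining $c_n$ vanishes unless $T(1)>\dots>T(n)$. By exchangeability, $n!\,c_n$ is therefore the expected product of $G$ over the $n-1$ gaps of a sorted sample of size $n$. The same holds for $n!\,d_n$, with the point $0$ adjoined to the sample.

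Inserting a further sample point either adds a factor that is at most one, or replaces a factor $G(x+x')$ by $G(x)G(x')\le G(x+x')$. Hence

$$n!\,c_n\ \text{ and }\ n!\,d_n\ \text{ are nonincreasing in }n. \tag{A.1}$$

In particular $c_n,d_n\le1/n!$. Both series are alternating with nonincreasing terms, and $D_\infty\ge1-d_1=u$.

**Part (a).** Define the positive operator $(Kf)(t)=\int G(t-v)f(v)\,dF(v)$. Then

$$c_n=\int K^{n-1}1\,dF,\qquad d_n=\int K^{n-1}G\,dF\qquad(n\ge1). \tag{A.2}$$

Let $h(t)$ be the probability of a correct match when the first service time is $t$, so that $P=\int h\,dF$. By Lemma 1, the match is correct in two cases. Either $X(1)>t$, or $t-T(2)<X(1)\le t$ and the criterion holds for the sequence starting at transaction 2. Therefore

$$h(t)=1-G(t)+\int[G(t)-G(t-v)]\,h(v)\,dF(v)=1-\varepsilon G(t)-(Kh)(t). \tag{A.3}$$

Iterating gives $h=\sum_{n=0}^{N-1}(-K)^n(1-\varepsilon G)+(-K)^Nh$. Integrate against $F$ and use (A.2):

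$$1-\varepsilon=(1-C_N)-\varepsilon(1-D_N)+(-1)^N\int K^Nh\,dF.$$

The last integral lies in $[0,c_{N+1}]$. Letting $N\to\infty$ gives $C_\infty=\varepsilon D_\infty$.

**Part (b).** By (A.1),

$$C_\infty\ge c_2-c_3\ge\tfrac23c_2,\qquad D_\infty\ge u+d_2-d_3\ge\tfrac23d_2.$$

For even $N\ge2$ it follows that

$$0\le C_N-C_\infty\le c_{N+1}\le\frac{2c_2}{(N+1)!}\le\eta_NC_\infty.$$

Likewise $0\le D_N-D_\infty\le\eta_ND_\infty$. Dividing proves (b).

**Part (c).** Integrating (A.3) against $F$ gives

$$u\varepsilon=\int h(v)\gamma(v)\,dF(v),\qquad\text{where }\gamma(v)=\int G(t-v)\,dF(t).$$

Here $\int\gamma\,dF=c_2$, so $h\le1$ gives $u\varepsilon\le c_2$.

The function $\gamma$ is nonincreasing. So is $h$, by (A.3), because $G$ and $Kh$ are nondecreasing. Two nonincreasing functions of one random variable have nonnegative covariance (Chebyshev's inequality). Thus $u\varepsilon\ge(1-\varepsilon)c_2$, which is the lower bound. $\square$

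## Appendix B. Proof of Lemma 2

Let $H(t)=\int_{(t,\infty)}h\,dF$. Conditioning on $X(1)$ gives

$$h(t)=e^{-t}+\int_0^te^{-(t-v)}H(v)\,dv.$$

So $h$ is positive and locally absolutely continuous, with $h(0)=1$ and $h'=H-h$ a.e.

Put $r=H/h$. Since $h$ is nonincreasing, $0\le r\le1-F$. As $dH=-h\,dF$, the product rule gives

$$dr=-dF-\frac{Hh'}{h^2}\,dt=-dF+r(1-r)\,dt$$

on $(0,\infty)$. Finally, $y(0)=F(0)+H(0)=\int h\,dF=P$. $\square$

## Appendix C. Proof of Lemma 3

**(a)** Here $\Delta$ is itself the quantile function of a nonnegative variable, so $\Gamma=\Psi_\Delta\ge0$.

**(b)** By (2), $\Gamma=\frac12\Lambda'-\Lambda$. Hence $(e^{-2a}\Lambda)'=2e^{-2a}\Gamma\ge0$. Since $\Lambda(0)=0$, we obtain $\Lambda\ge0$ and

$$\int_0^a\Delta\,dp=\Gamma(a)+\Lambda(a)\ge0. \tag{C.1}$$

Taking $a=1$ compares the means. If they are equal, then $\Lambda(1)=0$. Monotonicity of $e^{-2a}\Lambda$ then forces $\Lambda\equiv0$, and so $\Delta=0$ a.e.

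Next,

$$\mathbb E[e^{-S_2}]-\mathbb E[e^{-S_1}]=\int_0^1e^{-q_1}(e^{\Delta}-1)\,dp\ge\int_0^1e^{-q_1}\Delta\,dp\ge0.$$

The first inequality is strict unless $\Delta=0$ a.e. The second follows from (C.1), since the nonincreasing function $e^{-q_1}$ is a.e. a nonnegative mixture of indicators of intervals $(0,a)$.

**(c)** Necessity is clear. For sufficiency, Fubini's theorem gives

$$\Gamma(a)=\Delta(0+)\psi(a)+\int_{(0,1)}\omega_a(p)\,\psi(p)\,d\Delta(p),\qquad \omega_a(p)=\frac{(a-p)^+}{1-p}\cdot\frac{1-a+p}{p}.$$

The integral converges absolutely because the means are finite. Both factors of $\omega_a$ are nonnegative and nonincreasing in $p$, and $\omega_1\equiv1$. By the assumed shape of $\Delta$, the measure $(\omega_a(p)-\omega_a(p_0))\,d\Delta(p)$ is nonnegative. Therefore $\Gamma(a)\ge\omega_a(p_0)\,\Gamma(1)\ge0$. $\square$

## Appendix D. Proof of Theorem 3

**(a)** Since $V$ is symmetric, $c_2=\frac12\mathbb P[|V|>X]$. Under (H), queue $Q_k$ therefore has the larger $c_2$ and the smaller $u$, so $R_k\ge R_m$. By Theorem 1(c),

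$$\varepsilon(k)\ge\frac{R_k}{1+R_k}\ge\frac{R_m}{1+R_m}\ge\frac{\varepsilon(m)}{1+\varepsilon(m)}.$$

This is (3).

For the allocation bounds, take $|Z|=|Z_*|$ and pair each $k\in Z\setminus Z_*$ with a distinct $m\in Z_*\setminus Z$. Then $\rho_k\ge\rho_m$, and (H) holds for $(k,m)$. Indeed, if it holds for $(m,k)$, the loads are equal, and the two queues then have identical laws.

From (3) we get $\varepsilon(m)\le2\varepsilon(k)$, which gives the bound on $\mathrm{Err}$. With $p=P(m)$, the ratio of the pair's contributions to $\mathrm{Obj}(Z)$ and $\mathrm{Obj}(Z_*)$ is

$$\frac{1+P(m)}{1+P(k)}\ge\frac{(1+p)(2-p)}{3-p}\ge\frac23.$$

All other queues contribute equally to both objectives.

**(b)** Give both queues the same inter-arrival density, supported in $[9.9,10.1]$. For $\alpha\in[0,1]$ and $\delta\in(0,\frac12)$, define the services as follows.

- $T_m$ equals $1,\,9,\,12$ with probabilities $\alpha\delta,\ (1-\alpha)\delta,\ 1-\delta$.
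- $T_k$ equals $9,\,12,\,30$ with probabilities $\delta,\ 1-\delta-\alpha\delta,\ \alpha\delta$.

Clearly $T_k\ge_{st}T_m$. Also $|V_m|\in\{0,3,8,11\}$ and $|V_k|\in\{0,3,18,21\}$, and each exceeds $3$ with probability $2\alpha\delta(1-\alpha\delta)$. Moreover,

$$\mathbb P[|V_k|=3]-\mathbb P[|V_m|=3]=2\alpha\delta(1-2\delta)\ge0.$$

Hence (H) holds.

Apply Lemma 1. Queue $Q_m$ errs exactly when the services begin with a nonempty run of $12$'s followed by a $1$. Queue $Q_k$ is correct exactly when a $9$ appears before any $30$. Thus

$$P(m)=1-\alpha(1-\delta),\qquad P(k)=\frac1{1+\alpha}.$$

Take $\alpha=1-p$ and let $\delta\to0$. For $\alpha=1$ and budget $E=1$, the heuristic instruments $Q_k$, and its two performance ratios tend to $2$ and $2/3$.

**(c)** Let both arrival rates be $\ln2$, and let $M\ge2$ be an integer. Define the services as follows.

- $T_m$ equals $0,\,1,\,M$ with probabilities $\frac1{24},\ \frac58,\ \frac13$.
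- $T_k$ equals $1,\,2M,\,4M$ with probabilities $\frac23,\ \frac16,\ \frac16$.

Again $T_k\ge_{st}T_m$. Every nonzero value of $|V_k|$ exceeds every value of $|V_m|$, and

$$\mathbb P[V_k=0]=\tfrac{288}{576}<\tfrac{290}{576}=\mathbb P[V_m=0].$$

So (H) holds.

Apply Lemma 2, keeping the original time unit. In both queues $F=\frac23$ on $[1,M)$, so $r\le\frac13$ there, and (1) gives $r(1)\to0$ as $M\to\infty$. Since $y$ is continuous, $r(1-)=r(1)+\mathbb P[T=1]$. Moving back across $[0,1)$ applies $\phi_{\ln2}(x)=x/(2-x)$. As $P=F(0)+r(0)$, we obtain

$$P(k)\to\phi_{\ln 2}\big(\tfrac23\big)=\tfrac12,\qquad P(m)\to\tfrac1{24}+\phi_{\ln 2}\big(\tfrac58\big)=\tfrac{131}{264}<\tfrac12.$$

**Smooth densities.** Add to every service time an independent variable with a fixed smooth density supported in $[0,\zeta]$, where $\zeta\le\frac12$. The stochastic order of the services is preserved.

The new absolute spread has the law of $\big||V|+W\big|$, where $W$ is independent of $V$, symmetric, and satisfies $|W|\le\frac12$. For $|w|\le\frac12$, the map $v\mapsto|v+w|$ is nondecreasing on the nonnegative integers. So (H) is preserved. By Lemma 1, the accuracies converge to their original values as $\zeta\to0$. $\square$

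## Appendix E. Proof of Theorem 4

Generate the service times of both queues from the same i.i.d. uniform variables $U(i)$, and let $\Delta=q_k-q_m$.

**(a)** The claims about $\rho$ and $u$ are immediate. Couple the arrivals so that $X_k(i)\le X_m(i)$ for all $i$. Then $\sigma_k\ge\sigma_m$. If overtaking occurs in $Q_m$ at some $i<\sigma_m$, then $U(i)>U(i+1)$, and

$$T_k(i)-T_k(i+1)\ge T_m(i)-T_m(i+1)>X_m(i)\ge X_k(i).$$

By Lemma 1, every error in $Q_m$ is also an error in $Q_k$.

**(b)** Suppose first that $\Delta(p')<\Delta(p)$ for some $p<p'$. By left continuity, there are $0<\zeta<\min(p,p'-p)$ and $0<b<b'$ such that

$$q_k(v')-q_k(v)<b<b'<q_m(v')-q_m(v)$$

for all $v\in(p-\zeta,p]$ and $v'\in(p'-\zeta,p']$. Number the five blocks

$$(0,p-\zeta],\quad(p-\zeta,p],\quad(p,p'-\zeta],\quad(p'-\zeta,p'],\quad(p',1)$$

from 1 to 5. Choose $M>b'+q_k(p')+q_m(p')$. Let $s$ take the values $0,2M,3M,6M,12M$ on these blocks, and let $X$ be uniform on $(4M+b,\,4M+b')$.

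In both modified queues, $\sigma$ is the first $i$ for which $U(i)$ lies in blocks 1–3. A step from block 5 to a lower block is an overtaking, so any visit to block 5 before $\sigma$ causes an error. From block 4, a step to block 1 is an overtaking, and a step to block 3, 4 or 5 is not.

The only remaining step is from block 4 to block 2. It is an overtaking in $Q_m$ but not in $Q_k$. The sequence begins with this step with positive probability, so $P(q_k+s)>P(q_m+s)$.

Suppose next that $\Delta$ is nondecreasing but is negative somewhere. Then $q_k(0+)<q_m(0+)$, so $q_k(p)<q_m(0+)$ for some $p\in(0,1)$. Put $M=q_m(p)+1$ and $s=M\mathbf 1_{(p,1)}$, and let $X$ be uniform on $(q_k(p),M)$.

In both modified queues, an index with $U(i)>p$ cannot equal $\sigma$, and every step from $(p,1)$ to $(0,p]$ is an overtaking. A correct match therefore requires $U(i)\le p$ for all $i\le\sigma$.

In $Q_k$, the event $U(1)\le p$ gives $\sigma=1$, so $P(q_k+s)=p$. In $Q_m$, the event $\{U(1)\le p,\ X(1)<q_m(0+),\ U(2)>p\}$ has positive probability and causes an error. So $P(q_m+s)<p$. $\square$

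## Appendix F. Proof of Theorem 5

Rescale time so that both arrival rates equal one. Let $\Delta,\Gamma,\Lambda$ refer to the pair $\tilde q_k,\tilde q_m$.

**Part (a).** Since $\rho=\mathbb E[\lambda T]$ and $u=\mathbb E[e^{-\lambda T}]$, Lemma 3(b) gives the first two inequalities. It also shows that comparable queues tie in $\rho$ or in $u$ only when their normalized service laws agree. The claim about the heuristics therefore follows once we prove $P(k)\le P(m)$.

*Step 1: sensitivity for finitely supported services.* Fix $0=p_0<\dots<p_{n-1}<1$, and let

$$q=\sum_{j=0}^{n-1}g_j\mathbf 1_{(p_j,1)},\qquad g_j\ge0,\qquad t_j=\sum_{i<j}g_i.$$

Then $F=p_j$ on $[t_j,t_{j+1})$, and $F=1$ on $[t_n,\infty)$. By Lemma 2 and (1),

$$y(t_n)=1,\qquad y(t_j)=p_j+\phi_{g_j}\big(y(t_{j+1})-p_j\big),\qquad P=y(0).$$

So $P$ is a smooth function of the $g_j$. We have $\partial_g\phi_g=-\psi(\phi_g)$. By the variational equation of the logistic flow, the derivative of the $j$th map with respect to $y(t_{j+1})$ is $\exp\int_{t_j}^{t_{j+1}}(2r-1)\,dt$. The chain rule gives

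$$\frac{\partial P}{\partial g_j}=-\kappa(t_j)\,\psi\big(y(t_j)-p_j\big),\qquad\kappa(t)=\exp\int_0^t(2r(v)-1)\,dv. \tag{F.1}$$

*Step 2: a positive representation of the sensitivity.* Put $x=F(t)-p_j$, so that $y-p_j=r+x$, and put $A=r^2+(1-r)^2$. Using $\psi(r+x)=\psi(r)+(1-2r)x-x^2$, we find that for almost every $t$,

$$\frac{d}{dt}\big[\kappa\,\psi(y-p_j)\big]=\kappa\big[(2r-1)\psi(r+x)+(1-2r-2x)\psi(r)\big]=-\kappa\big[A\,\psi(x)+2r^2x^2\big].$$

For $t\ge t_n$ we have $r=0$, so $\kappa$ decays exponentially. Also $x\ge0$ for $t\ge t_j$, and $x\le0$ for $t<t_j$. Integrating over $[t_j,\infty)$ turns (F.1) into

$$\frac{\partial P}{\partial g_j}=-\int_0^\infty\kappa\Big[A\,\psi\big((F-p_j)^+\big)+2r^2\big((F-p_j)^+\big)^2\Big]dt. \tag{F.2}$$

*Step 3: interpolation.* Suppose that $\tilde q_k$ and $\tilde q_m$ take finitely many values. On a common grid, write $\Delta=\sum_j\delta_j\mathbf 1_{(p_j,1)}$. Then

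$$\Gamma(a)=\sum_j\delta_j\,\psi\big((a-p_j)^+\big),\qquad\Lambda(a)=\sum_j\delta_j\big((a-p_j)^+\big)^2.$$

For $z\in[0,1]$, let $F,r,\kappa,A$ correspond to the quantile function $q_z=(1-z)\tilde q_m+z\tilde q_k$. By (F.2),

$$\frac{d}{dz}P(q_z)=-\int_0^\infty\kappa(t)\Big[A(t)\,\Gamma(F(t))+2r(t)^2\,\Lambda(F(t))\Big]dt.$$

Here $\Gamma\ge0$ by hypothesis, and $\Lambda\ge0$ by Lemma 3(b). Hence $P(\tilde q_k)\le P(\tilde q_m)$.

*Step 4: general services.* For $q\in\{\tilde q_k,\tilde q_m\}$, let $q^{(n)}$ be the left-continuous version of $\min(\lfloor nq\rfloor/n,\,n)$. It converges to $q$ almost everywhere, uniformly on $(0,\frac12]$, and in $L^1(0,1)$. So there are $\beta_n\to0$ such that, for both choices of $q$ and all $a\in[0,1]$,

$$|\Psi_{q^{(n)}}(a)-\Psi_q(a)|\le\int_0^a|q^{(n)}-q|\,dp\le\beta_na.$$

The overhead $s=1+\mathbf 1_{(1/2,1)}$ satisfies

$$\Psi_s(a)=\psi(a)+\psi\big((a-\tfrac12)^+\big)\ge a/4.$$

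Indeed, $\psi(a)\ge a/2$ on $[0,\frac12]$, while on $[\frac12,1]$ the sum is concave and equals $\frac14$ at both endpoints.

Thus $\tilde q_k^{(n)}+8\beta_ns$ dominates $\tilde q_m^{(n)}$ in the tracking order. Apply Step 3 to this pair, and let $n\to\infty$ using Lemma 1.

**Part (b).** By continuity, $\Gamma(a)<0$ for some $a\in(0,1)$. Let $q$ be either normalized quantile function, with cdf $F_q$. Apply Lemma 2 to the service quantile function $\theta q+s$, where $s=\theta^{-1}\mathbf 1_{(a,1)}$, and put $\tau=\theta q(a)$. Its cdf satisfies

$$F(t)=F_q(t/\theta)<a\quad(t<\tau),\qquad F(t)=a\quad(\tau\le t<\tau+1/\theta).$$

On the second interval $r\le1-a$, so $r'\ge ar$. It follows that $r(\tau)\le e^{-a/\theta}$. Since $y(\tau)=a+r(\tau)$ and $0\le y'\le1$, we have $y=a+O(\theta)$ uniformly on $[0,\tau]$ as $\theta\to0$. As $\psi$ is Lipschitz on $[0,1]$,

$$P(\theta q+s)=y(\tau)-\int_0^\tau\psi(y-F)\,dt=a-\theta\,\Psi_q(a)+O(\theta^2).$$

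Hence $P(\theta\tilde q_k+s)-P(\theta\tilde q_m+s)=-\theta\,\Gamma(a)+O(\theta^2)$, which is positive for small $\theta$. $\square$

## Appendix G. Proof of Corollary 1

For a normalized Weibull law with survival function $\bar F$,

$$\Psi_{\tilde q}(1)=\int_0^\infty(\bar F-\bar F^2)\,dt=\rho\,(1-2^{-1/w}).$$

**3 implies 2.** If the shapes agree, $\tilde q_k$ is a multiple of $\tilde q_m$ by a factor of at least one, and Lemma 3(a) applies. If $w_k>w_m$, put $x=-\ln(1-p)$. Then $\Delta=b_kx^{1/w_k}-b_mx^{1/w_m}$ with $b_k,b_m>0$. This function starts at zero, increases, and then decreases, so Lemma 3(c) applies.

**2 implies 1.** The tracking order is scale-invariant, so Theorem 5(a) applies for every $\theta$.

**1 implies 3.** At arrival rate $\theta\lambda$,

$$c_2=\mathbb E\big[1-e^{-\theta\lambda V^+}\big],\qquad u=\int_0^\infty e^{-x}F\big(x/(\theta\lambda)\big)\,dx.$$

As $\theta\to0$, we have $u\to1$ and $c_2/\theta\to\lambda\,\mathbb E[V^+]=\Psi_{\tilde q}(1)$. Theorem 1(c) gives $(1-P_\theta)/\theta\to\Psi_{\tilde q}(1)$, which yields the second inequality in statement 3.

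As $\theta\to\infty$, we have $c_2\to\frac12$, and $\theta^wu$ tends to a positive constant by dominated convergence. Lemma 1 and Theorem 1(c) give $u\le P_\theta\le u/c_2$. Thus $P_\theta$ is of exact order $\theta^{-w}$, and statement 1 forces $w_k\ge w_m$. $\square$
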